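# RECENTERED TREATMENT EFFECT INTERVALS RECOVER PAIRWISE REGRET CERTIFICATES UP TO SHARP FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regret certificate for a capacity-constrained treatment allocation can be built from one confidence interval per cohort member, or from one confidence bound per exchange of members. Recent work shows that intervals can be worse by an arbitrarily large factor. We ask how much of this gap survives when effects are measured from a reference chosen after the trial. For exact-$k$ allocation with Euclidean radii, at most a factor $\sqrt2$ in the radii survives, on every data set and for every cohort, capacity and feature dimension. The factor is $2$ under standard corrections for model error and $3$ for arbitrary seminorm radii. All three constants are sharp. We then treat $r$ linear resource constraints, which include $r+1$ treatment arms with fixed capacities. The worst-case factor is exactly $2r+1$ for arbitrary seminorms and $\Theta(\sqrt r)$ for Euclidean radii. The recentered certificate is a convex program and needs no additional error budget. The exchange certificate, by contrast, is NP-hard to compute when $r$ is part of the input.

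## 1 INTRODUCTION

A clinic with $k$ treatment slots and $m$ eligible patients may use one randomized trial both to fill the slots and to bound the welfare it loses by its choice. The most familiar way to justify that bound is a table with one interval per patient. Anyone holding the table can recompute the bound by sorting.

Anonymous (2027), called *the source paper* below, proposes a different certificate. It bounds the gain from every exchange of a treated and an untreated member, and adds these bounds along a maximum-weight matching. Its Proposition 8 shows that, under a common confidence ellipsoid, direct comparison never has a larger radius than effect intervals, and that the ratio of the radii is unbounded. Its rank-deficient experiment exhibits the same separation.

At fixed capacity, however, subtracting one number from all effects leaves regret unchanged. That number may be unknown, such as the effect of a hypothetical reference patient. The subtraction changes the intervals and leaves the exchange bounds alone. Part of the separation may therefore come from where effects are measured from. We study the following question: *Once the reference is chosen as well as possible, how much is gained by comparing members directly?*

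We show that the gain is controlled by the number of resource constraints alone. A minimax argument reduces the question to a balanced configuration of vectors. For one constraint, this configuration is handled by elementary geometry. For several constraints, we use a trace bound for nonnegative matrices and a separate spectral argument for Euclidean radii.

We make three **contributions**. **(i)** We define a recentered interval certificate that is valid for a data-dependent reference and allocation. **(ii)** We find its sharp price against the matching certificate for three classes of radii. **(iii)** We extend both certificates to $r$ constraints and prove that the price is exactly $2r+1$ in general and of order $\sqrt r$ for Euclidean radii.

## 2 RELATED WORK

**Direct comparison and certification.** Andrews & Chen (2025) study loss certificates for data-dependent decisions. Estimating differences directly is a standard way to gain precision in linear bandits and off-policy evaluation (Fiez et al., 2019; Jeunen & Ustimenko, 2024). Quasi-variances (Firth & de Menezes, 2004) go in the other direction and summarize all contrasts by one number per level, with an accuracy that depends on the covariance. Our bounds hold for every covariance, because the reference adapts to the decision.

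**Matchings and centers.** Fekete & Meijer (2000) compare maximum matchings with minimum stars. The constant $\sqrt2$ appears for planar two-colored matchings in Pérez-Lantero & Seara (2024). In any dimension it follows from the intersecting-balls theorem of Pirahmad et al. (2022), whose use of a first-order condition we borrow. Naor & Oleszkiewicz (2019) prove barycenter inequalities with sharp constants $2$ in $L_1$ and $3$ in general Banach spaces. Together these works give the upper bounds of Theorem 2 when $m=2k$ and all estimated effects coincide. Theorem 2 covers arbitrary estimates and capacities. We know of no earlier counterpart of Theorem 3 for $r\ge2$.

**Affine decision rules.** A reference acts as a resource price that depends affinely on the estimation error, in the sense of Ben-Tal et al. (2004). The approximation bounds of Bertsimas & Goyal (2012) for such rules grow with the dimension of the uncertainty. For centrally symmetric systems, the theorem of Kadec & Snobar (1971) gives a factor $1+\sqrt r$ for every norm. Allocation systems lack this symmetry, since a treated member can be removed but cannot be added. We show that the square-root order then fails for general norms and persists for Euclidean ones.

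## 3 PROBLEM SETUP

**Trial and cohort.** We use the source paper's model and condition on everything fixed before the trial. The trial and cohort have feature matrices $\Phi$ and $\Phi_B$. Their effects are $\tau_{\rm tr}=\Phi\theta+u_{\rm tr}$ and $\tau=\Phi_B\theta+u_B$, where $(u_{\rm tr},u_B)$ lies in a prespecified class $\mathcal U$. The trial supplies independent scores $T_i$ with means $\tau_{{\rm tr},i}$ and ranges of known lengths $L_i$. Put $G=\Phi^\top\Phi$ and $\widehat\tau=\Phi_BG^\dagger\Phi^\top T$.

A *contrast* is a vector $d\in\mathbb R^m$ with $\mathbf 1^\top d=0$. Write $\mathbf e_j$ for a coordinate vector. As in the source paper, we assume that every exchange $\mathbf e_j-\mathbf e_i$ is identified. Equivalently, $\Phi_B^\top d\in\operatorname{Range}(\Phi^\top)$ for every contrast $d$.

**Radii.** Let $w(d)=\Phi G^\dagger\Phi_B^\top d$ and $\sigma(d)=\frac12\{\sum_iL_i^2w_i(d)^2\}^{1/2}$. The Hoeffding radius with residual correction, assumed finite, is

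$$\|d\|=\sigma(d)\sqrt{2\log\frac{m(m-1)}{\delta}}+\sup_{\mathcal U}\big|d^\top u_B-w(d)^\top u_{\rm tr}\big|. \tag{1}$$

Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,

$$|(\widehat\tau-\tau)^\top(\mathbf e_j-\mathbf e_i)|\le\|\mathbf e_j-\mathbf e_i\|\quad\text{for all }i\ne j. \tag{2}$$

We use only (2) and the fact that $\|\cdot\|$ is a seminorm on contrasts. Three classes of seminorms arise.

- A *Euclidean* seminorm has the form $\|Bd\|_2$. Examples are (1) without residuals and the radius from any confidence ellipsoid.
- A *Euclidean sum* is a finite sum of Euclidean seminorms. This covers (1) under each of the source paper's ellipsoidal, box and kernel residual classes.
- *Arbitrary* seminorms cover all other residual classes and the Bernstein radius.

**The matching certificate.** Let $1\le k<m$, and let $\mathcal I$ be a treated set of size $k$. Define

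$$C_{\rm pair}(\beta)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\big\{\widehat\tau_j-\widehat\tau_i+\beta\|\mathbf e_j-\mathbf e_i\|\big\}, \tag{3}$$

where $\mathcal M$ ranges over partial matchings from $\mathcal I$ to its complement. The source paper's certificate is $C_{\rm pair}(1)$. We measure losses through the multiplier $\beta$. Without residuals, multiplying (1) by $\beta$ corresponds to dividing the trial size by $\beta^2$.

## 4 METHOD

### 4.1 Exact-$k$ certification

A *reference* is a vector $\pi\in\mathbb R^m$ with $\mathbf 1^\top\pi=1$. We report an interval for each relative effect $\tau_j-\pi^\top\tau$, with radius $\|\mathbf e_j-\pi\|$. Since $\mathbf e_j-\pi$ is a contrast, the relative effect is identified even when $\tau_j$ is not. The *recentered certificate* is

$$C_{\rm rec}=\inf_\pi\max_{|\mathcal J|=k}\Big\{\sum_{j\in\mathcal J\setminus\mathcal I}\big(\widehat\tau_j+\|\mathbf e_j-\pi\|\big)-\sum_{i\in\mathcal I\setminus\mathcal J}\big(\widehat\tau_i-\|\mathbf e_i-\pi\|\big)\Big\}. \tag{4}$$

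For a given $\pi$, the maximum is the source paper's interval benchmark applied to relative effects. It is computed by sorting.

### 4.2 Several treatments and resources

Fix a selected allocation. A *move* changes one member's treatment. Move $j\in\{1,\dots,N\}$ has gain $\Delta_j$ and estimated gain $\widehat\Delta_j$, and it changes resource use by $a_j\in\mathbb R^r$. Let $A$ have columns $a_j$, and put

$$\mathcal C=\{x\in\mathbb R^N:x\ge0,\ Ax=0\}.$$

A polytope $\mathcal X\subset\mathbb R_+^N$ containing $0$ records the remaining restrictions, such as that each member moves at most once. Regret is $R=\max_{x\in\mathcal X\cap\mathcal C}\Delta^\top x$. This benchmark allows randomized alternatives, so it also bounds regret against deterministic ones. For $q$ arms with fixed capacities, $r=q-1$ and the two regrets coincide.

An *exchange* is a generator of an extreme ray of $\mathcal C$. It involves at most $r+1$ moves. Let $\mathcal E$ contain one generator per ray. Given a seminorm on $\ker A$, the analogue of (2) is the event

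$$|(\widehat\Delta-\Delta)^\top c|\le\|c\|\quad\text{for all }c\in\mathcal E. \tag{5}$$

Appendix A.2 gives a calibration. The two certificates become

$$C_{\rm pair}(\beta)=\max\Big\{\sum_{c\in\mathcal E}\lambda_c\big(\widehat\Delta^\top c+\beta\|c\|\big):\lambda\ge0,\ \sum_c\lambda_cc\in\mathcal X\Big\}, \tag{6}$$

$$C_{\rm rec}=\inf_\Pi\max_{x\in\mathcal X\cap\mathcal C}\sum_jx_j\big(\widehat\Delta_j+\|\Pi\mathbf e_j\|\big). \tag{7}$$

Here $\Pi$ ranges over all linear projections of $\mathbb R^N$ onto $\ker A$. Choosing $\Pi$ amounts to choosing one reference per resource.

Exact-$k$ allocation is the case $r=1$ and $\mathcal X=[0,1]^m$, with $a_j=-1$ on $\mathcal I$ and $a_j=1$ elsewhere. The vector $x$ corresponds to the contrast $(a_jx_j)_j$. Projections onto contrasts are exactly the maps $d\mapsto d-(\mathbf 1^\top d)\pi$. Both linear programs then have integral vertices, so (6) and (7) reduce to (3) and (4).

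## 5 THEORETICAL ANALYSIS

We first show that the reference may be chosen from the trial. We then compare the two certificates.

### 5.1 Validity after choosing the reference

**Theorem 1 (Validity).** *On event (5), $R\le C_{\rm pair}(1)\le C_{\rm rec}$. For exact-$k$ allocation, this holds with probability at least $1-\delta$ simultaneously for all treated sets.*

The event does not involve the reference, so optimizing the reference costs no failure probability. The guarantee concerns the certificate. It does not assert that each interval covers its own data-dependent target. Appendix B.1 gives the proof.

### 5.2 Certificate precision

The next two results are deterministic. They hold for every value of the estimates and every selected allocation.

**Theorem 2 (Exact-$k$ allocation).** *We have*

$$C_{\rm pair}(1)\le C_{\rm rec}\le C_{\rm pair}(\kappa),$$

*with $\kappa=\sqrt2$ for Euclidean seminorms, $\kappa=2$ for Euclidean sums, and $\kappa=3$ for arbitrary seminorms. None of the three constants can be reduced.*

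With Hoeffding radii and an exact model, direct comparison is therefore worth at most a doubling of the trial.

**Theorem 3 ($r$ resource constraints).** *Let $r\ge1$.*

*(a) For every seminorm, $C_{\rm rec}\le C_{\rm pair}(2r+1)$. For every $r$, this factor cannot be reduced.*

*(b) There is a universal constant $c_1$ such that $C_{\rm rec}\le C_{\rm pair}(c_1\sqrt{r+1})$ for every Euclidean seminorm. No factor below $\sqrt{r+1}$ is possible.*

*Both lower bounds already hold for $r+1$ treatment arms with fixed capacities and eligibility restrictions.*

No factor depends on cohort size or feature dimension. Appendices B.2–B.5 prove the upper bounds in both theorems, and Appendix B.6 proves the lower bounds.

Let $W$ be the value of $C_{\rm pair}(1)$ when $\widehat\Delta=0$. For exact-$k$ allocation, $W$ is the largest total radius of a matching.

**Corollary 4 (Certificate excess).** *Let $\kappa$ be the applicable factor in Theorem 2 or 3. On event (5), $0\le C_{\rm rec}-R\le(1+\kappa)W$.*

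The source paper's Corollary 5 bounds the excess of the matching certificate by $2W$. With Euclidean radii, the bound for recentered intervals is $(1+\sqrt2)W$, about 21% larger.

## 6 EXAMPLES

The following calculations are exact. We report no new simulations.

**The unbounded separation disappears.** The source paper's Proposition 8 compares two allocations that differ by one swap. Take the reference halfway between the two exchanged members. Each interval then has half the radius of the exchange, so the diverging ratio becomes $1$.

**So does the rank-deficient separation.** The source paper's Appendix D.2 exchanges members with features $(1/2,0,1)$ and $(-1/2,0,1)$, where the third coefficient is unidentified. It reports mean certificates of $0.006$ for direct comparison and $0.194$ for intervals. Recentering gives features $(\pm1/2,0,0)$. The two certificates then agree in every trial.

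**The reference must depend on the data.** Take $k=1$, features $(0,\pm\varepsilon)$ and $(1,\pm\varepsilon)$, and radii equal to Euclidean feature distances. Let the estimated coefficient be $(L,0)$ or $(-L,0)$, and treat an estimated best member. For large $L$, $C_{\rm pair}(\beta)=2\beta\varepsilon$. Any fixed reference has horizontal distance at least $1/2$ from one of the two pairs. For one of the two signs, it therefore gives a certificate of at least $1$. No constant in Theorem 2 works for a prespecified reference.

## 7 CONCLUSION

The advantage of exchange bounds over effect intervals has two parts. The first can be arbitrarily large, and recentering removes it. The second is bounded in terms of the number of resource constraints. It is a factor $\sqrt2$ for exact-$k$ allocation with Euclidean radii. With $r$ constraints, it is $\Theta(\sqrt r)$ for Euclidean radii and $2r+1$ in general.

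**Limitations and future work.** We do not determine the exact Euclidean constant for $r\ge2$, or the order in $r$ for Euclidean sums. Our factors multiply radii and do not bound ratios of certificate values. The minimum of a Hoeffding and a Bernstein radius need not be a seminorm, so the results apply to each radius separately. Under balanced assignment, that minimum is the Hoeffding radius.

## A IMPLEMENTATION AND CALIBRATION

### A.1 Computation

Suppose that $\mathcal X$ only requires each member to move at most once. Dualizing $Ax=0$ in (7) gives

$$C_{\rm rec}=\inf_{\Pi,\ y\in\mathbb R^r}\ \sum_{\text{members }i}\ \max_{\text{moves }j\text{ of }i}\big(\widehat\Delta_j+\|\Pi\mathbf e_j\|-a_j^\top y\big)_+ .$$

Projections onto $\ker A$ form an affine set, so this program is convex. For Euclidean sums it is a second-order cone program of polynomial size. Every feasible $(\Pi,y)$ gives a valid certificate, so the solver may stop early. Appendix B.6 shows that computing (6) is NP-hard, even for Euclidean seminorms.

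### A.2 Calibration with several constraints

A confidence ellipsoid for a linear effect model implies (5), with a Euclidean seminorm, for all allocations at once.

A union bound also works. Suppose that $(\widehat\Delta-\Delta)^\top x$ is centered and sub-Gaussian with variance proxy $\sigma(x)^2$, for a prespecified Euclidean seminorm $\sigma$. Let $N_0$ count the triples (member, old treatment, new treatment). An exchange is determined up to scale by its support, so all allocations together have at most $(N_0+1)^{r+1}$ exchanges. It therefore suffices to take

$$\|x\|=\sigma(x)\sqrt{2\log\{2(N_0+1)^{r+1}/\delta\}}.$$

## B THEORETICAL DETAILS AND PROOFS

### B.1 Validity and excess

**Proof of Theorem 1.** Every $x\in\mathcal X\cap\mathcal C$ can be written as $\sum_c\lambda_cc$ with $\lambda\ge0$. On (5),

$$\Delta^\top x\le\sum_c\lambda_c(\widehat\Delta^\top c+\|c\|)\le C_{\rm pair}(1).$$

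For every projection $\Pi$ and exchange $c$, we have $\|c\|=\|\Pi c\|\le\sum_jc_j\|\Pi\mathbf e_j\|$. Summing with weights $\lambda_c$ gives $C_{\rm pair}(1)\le C_{\rm rec}$. For exact-$k$ allocation, (2) implies (5) for every $\mathcal I$. ∎

**Proof of Corollary 4.** On (5), $\widehat\Delta^\top c+\kappa\|c\|\le\Delta^\top c+(1+\kappa)\|c\|$. Hence $C_{\rm pair}(\kappa)\le R+(1+\kappa)W$. Now apply Theorems 1–3. ∎

### B.2 Reduction to a balanced configuration

Let $E$ be a finite-dimensional normed space, and let $v_1,\dots,v_N\in E$. Write $v(x)=\sum_jx_jv_j$. Throughout, $\kappa$ is the factor that Theorem 2 or 3 assigns to $r$ and to the norm of $E$.

**Lemma 5 (Balanced configurations).** *Put $\rho_j=\|v_j\|$. Suppose that:*

*(H1) every nonzero $x\in\mathcal C$ satisfies $\rho^\top x>0$ and $\|v(x)\|\le s\,\rho^\top x$;*

*(H2) for some strictly positive $f\in\mathcal C$, the map $O=0$ minimizes $\sum_jf_j\|v_j+Oa_j\|$ over linear maps $O:\mathbb R^r\to E$.*

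*Then $s\ge1/\kappa$.*

Appendices B.3–B.5 prove the lemma. We first derive the upper bounds from it.

**Proposition 6 (Recentering).** *Let $\ell\in\mathbb R^N$ satisfy $\|v(x)\|<\ell^\top x$ for every nonzero $x\in\mathcal C$. Then some linear map $O$ satisfies*

$$\sum_jx_j\|v_j+Oa_j\|\le\kappa\,\ell^\top x\quad\text{for all }x\in\mathcal C.$$

**Proof.** Assume $\mathcal C\ne\{0\}$, and discard coordinates that vanish on all of $\mathcal C$. The polytope $P=\{x\in\mathcal C:\ell^\top x=1\}$ is compact and contains a strictly positive point.

The function $F(O,x)=\sum_jx_j\|v_j+Oa_j\|$ is convex in $O$ and linear in $x$. Its maximum over $P$ is coercive in $(Oa_j)_j$. The minimax theorem gives a saddle point $(O^*,f)$, with value $t^*$. We must show $t^*\le\kappa$, and may assume $t^*>0$.

Replace $v_j$ by $v_j+O^*a_j$. This does not change $v(x)$ on $\mathcal C$. Then discard the coordinates outside the support of $f$. The saddle property gives (H2).

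The point $f$ now lies in the relative interior of $P$ and maximizes the linear function $\rho^\top x$ there. That function is therefore constant on $P$, so $\rho^\top x=t^*\ell^\top x$ on $\mathcal C$. Hence (H1) holds with $s=1/t^*$, and Lemma 5 gives $t^*\le\kappa$. ∎

**Proof of the upper bounds in Theorems 2 and 3.** Program (6) is feasible and bounded. Linear programming duality gives $z\in\mathbb R^N$ with

$$\max_{x\in\mathcal X}z^\top x=C_{\rm pair}(\kappa),\qquad z^\top c\ge\widehat\Delta^\top c+\kappa\|c\|\quad(c\in\mathcal E).$$

Fix $\varepsilon>0$, and put $\ell=(z-\widehat\Delta)/\kappa+\varepsilon\mathbf 1$. By the triangle inequality, $\|x\|<\ell^\top x$ for every nonzero $x\in\mathcal C$.

Let $E$ be $\ker A$ modulo the null space of the seminorm. Its norm belongs to the same class as the seminorm. Fix a projection $\Pi_0$ onto $\ker A$, and let $v_j$ be the image of $\Pi_0\mathbf e_j$ in $E$. Then $\|v(x)\|=\|x\|$ on $\mathcal C$.

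Take $O$ from Proposition 6, and lift it to a linear map into $\ker A$. Then $\Pi=\Pi_0+OA$ is a projection onto $\ker A$. For $x\in\mathcal X\cap\mathcal C$,

$$\sum_jx_j\big(\widehat\Delta_j+\|\Pi\mathbf e_j\|\big)\le\widehat\Delta^\top x+\kappa\,\ell^\top x\le C_{\rm pair}(\kappa)+\kappa\varepsilon\,\mathbf 1^\top x.$$

Since $\mathcal X$ is bounded, letting $\varepsilon\downarrow0$ completes the proof. ∎

**Two facts used below.** The first-order condition for (H2) gives linear functionals $u_j$ of dual norm at most one such that

$$u_j(v_j)=\rho_j,\qquad\sum_jf_j\,u_j(v)\,a_j=0\quad\text{for all }v\in E. \tag{8}$$

If $E$ is Euclidean, we identify $u_j$ with a vector, and then $v_j=\rho_ju_j$.

Conditions (H1), (H2) and (8) are preserved when $f$ is multiplied by a positive constant. They are also preserved when one triple $(v_j,a_j,f_j)$ is replaced by $(tv_j,ta_j,f_j/t)$ with $t>0$.

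### B.3 Arbitrary norms: $\kappa=2r+1$

Delete dependent rows of $A$, which can only lower $r$. Normalize $\rho^\top f=1$.

For each $i$, (H1) says that the vector $(s\rho_j-u_i(v_j))_j$ has nonnegative inner product with every $x\in\mathcal C$. Farkas' lemma gives $y_i\in\mathbb R^r$ such that

$$M_{ji}:=\big\{s\rho_j-u_i(v_j)+a_j^\top y_i\big\}f_i\ge0\quad\text{for all }j.$$

Since $Af=0$ and $\|v(f)\|\le s$,

$$\sum_jf_jM_{ji}=\{s-u_i(v(f))\}f_i\le2sf_i.$$

Thus $M$ has operator norm at most $2s$ for the $f$-weighted $\ell_1$ norm. All its eigenvalues have modulus at most $2s$.

Put $B=\sum_if_iy_ia_i^\top$. By $Af=0$ and (8), $MA^\top=A^\top B$. Since $A^\top$ is injective, every eigenvalue of $B$ is an eigenvalue of $M$. Hence $\operatorname{tr}B\le2rs$. The diagonal of $M$ is nonnegative, so

$$0\le\operatorname{tr}M=s-1+\operatorname{tr}B\le(2r+1)s-1.$$

This gives $s\ge1/(2r+1)$. The case $r=1$ is the constant $3$ in Theorem 2. ∎

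### B.4 One constraint: $\kappa=\sqrt2$ and $\kappa=2$

If some $a_j=0$, then (H1) at $x=\mathbf e_j$ gives $s\ge1$. Otherwise, rescale so that $a_j=\pm1$ and $f$ has total mass one on each sign. For indices $i,j$ of opposite signs, (H1) gives

$$\rho_i+\rho_j>0,\qquad\|v_i+v_j\|\le s(\rho_i+\rho_j). \tag{9}$$

**Euclidean norms.** By (8), the $f$-weighted means of the $u_j$ on the two signs equal a common vector $\bar u$. The mean of $\langle u_i,u_j\rangle$ over opposite pairs is therefore $\|\bar u\|^2\ge0$. So some opposite pair has $\langle u_i,u_j\rangle\ge0$. For that pair,

$$\|v_i+v_j\|^2\ge\rho_i^2+\rho_j^2\ge\tfrac12(\rho_i+\rho_j)^2.$$

By (9), $s\ge1/\sqrt2$.

**Euclidean sums.** Let $X$ equal $v_j$ with probability $f_j$ over the positive indices. Independently, let $Y$ equal $-v_j$ with probability $f_j$ over the negative indices. Let $X'$ and $Y'$ be independent copies. The energy inequality (Székely & Rizzo, 2013) states that

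$$\mathbb E\|X-X'\|+\mathbb E\|Y-Y'\|\le2\,\mathbb E\|X-Y\|.$$

It holds for each Euclidean seminorm, and hence for their sum.

By (H2), $o=0$ minimizes $\mathbb E\|X-o\|+\mathbb E\|Y-o\|$. Average over $o$ drawn from the equal mixture of the two laws to obtain

$$\mathbb E\|X\|+\mathbb E\|Y\|\le\tfrac12\mathbb E\|X-X'\|+\tfrac12\mathbb E\|Y-Y'\|+\mathbb E\|X-Y\|\le2\,\mathbb E\|X-Y\|.$$

By (9), the last expression is at most $2s(\mathbb E\|X\|+\mathbb E\|Y\|)$. Hence $s\ge1/2$. ∎

### B.5 Euclidean norms: $\kappa=O(\sqrt r)$

We use two external results.

**Sparsification (Reis & Rothvoss, 2026, Theorem 1 with $\varepsilon=1/2$).** There is a universal constant $c_0$ with the following property. Given $\xi_j\in\mathbb R^n$ and weights $f_j\ge0$, there are weights $g_j\ge0$, at most $c_0n$ of them nonzero, such that

$$\tfrac12\sum_jf_j|\xi_j^\top y|\le\sum_jg_j|\xi_j^\top y|\le\tfrac32\sum_jf_j|\xi_j^\top y|\quad\text{for all }y\in\mathbb R^n. \tag{10}$$

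Using the earlier support bound $O(n\log n)$ of Talagrand (1990) instead, the same proof gives $\kappa=O(\sqrt{r\log(r+1)})$.

**Cube sections (Ball & Prodromou, 2009).** For every subspace $F\subseteq\mathbb R^n$, there is a random vector $\psi\in F\cap[-1,1]^n$ with $\mathbb E\psi\psi^\top\succeq P_F$. Here $P_F$ is the orthogonal projection onto $F$.

**Splitting the spectrum.** Rescale so that every $\rho_j\in\{0,1\}$ and $\rho^\top f=1$. Put $\bar r=r+2$. The operator $\Gamma=\sum_jf_jv_jv_j^\top$ has trace one. Let $Q$ be its spectral projection onto eigenvalues above $1/(16\bar r)$, so that $\operatorname{rank}Q\le16\bar r$. Define

$$b_j=(I-Q)v_j,\qquad t=\sum_jf_j\|b_j\|^2=1-\sum_jf_j\|Qv_j\|^2.$$

**Case 1: $t\le1/2$.** For every linear map $O$, (8) gives

$$\sum_jf_j\|Qv_j-Oa_j\|\ge\sum_jf_j\langle u_j,Qv_j-Oa_j\rangle=\sum_jf_j\|Qv_j\|^2\ge\tfrac12.$$

Apply (10) to $\xi_j=(\rho_j,a_j,Qv_j)$. These vectors lie in a space of dimension at most $17\bar r$, so the support $S$ of $g$ has $|S|\le17c_0\bar r$.

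For fixed $O$ and $\gamma\in E$, the quantity $\langle\gamma,Qv_j-Oa_j\rangle$ is a linear function of $\xi_j$. Averaging the left inequality of (10) over a standard Gaussian $\gamma$ gives

$$\sum_{j\in S}g_j\|Qv_j-Oa_j\|\ge\tfrac14\quad\text{for every }O. \tag{11}$$

Let $F=\{\psi\in\mathbb R^S:\sum_j\psi_jg_ja_j=0\}$, and let $V$ have columns $g_jQv_j$ for $j\in S$. Least squares, Cauchy–Schwarz and (11) give

$$\|VP_F\|_{\rm F}^2=\min_O\sum_{j\in S}g_j^2\|Qv_j-Oa_j\|^2\ge\frac1{16|S|},$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By the cube section theorem, some $\psi\in F\cap[-1,1]^S$ has $\|V\psi\|\ge\|VP_F\|_{\rm F}$. Put $h_j=\psi_jg_j$ on $S$ and $h_j=0$ elsewhere. Then

$$Ah=0,\qquad|h_j|\le g_j,\qquad\|v(h)\|\ge\|Qv(h)\|\ge\frac1{4\sqrt{|S|}}.$$

The vector $h$ may have negative entries, so we cover it by an element of $\mathcal C$. The first program below is feasible because $f>0$. Duality gives

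$$\min\{\rho^\top x:x\ge g,\ Ax=0\}=\max\{g^\top(\rho+A^\top y):\rho+A^\top y\ge0\}.$$

For every feasible $y$, the right inequality of (10) bounds the dual objective by $\frac32f^\top(\rho+A^\top y)=\frac32$.

Let $x$ be a minimizer. Both $x+h$ and $x-h$ lie in $\mathcal C$, so (H1) gives

$$2\|v(h)\|\le\|v(x+h)\|+\|v(x-h)\|\le2s\,\rho^\top x\le3s.$$

Therefore $s\ge1/(6\sqrt{17c_0\bar r})$.

**Case 2: $t>1/2$.** Put $b(x)=\sum_jx_jb_j$ and $\Sigma(x)=\sum_jx_jb_jb_j^\top$. Define

$$\Psi(x)=\|b(x)\|^2-\tfrac12\|\Sigma(x)\|_{\rm F}^2,\qquad P'=\{x\in\mathcal C:\rho^\top x=1,\ \operatorname{tr}\Sigma(x)=t\}.$$

The set $P'$ contains $f$, is compact by (H1), and is cut out of the orthant by $\bar r$ linear equations. Let $x$ maximize $\Psi$ on $P'$.

Suppose that $h$ is supported within the support of $x$ and satisfies the homogeneous versions of those equations. Then $x\pm\varepsilon h\in P'$ for small $\varepsilon$. Since $\Psi$ is a quadratic form,

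$$2\varepsilon^2\Psi(h)=\Psi(x+\varepsilon h)+\Psi(x-\varepsilon h)-2\Psi(x)\le0. \tag{12}$$

We apply this to a random $h$. Work on the support of $x$, and let $D=\operatorname{diag}(x)$. Let $H$ be the orthogonal projection onto the span of the vectors $D^{1/2}\alpha$, where $\alpha$ ranges over the $\bar r$ constraint vectors. For a standard Gaussian $\gamma$, the vector $h=D^{1/2}(I-H)\gamma$ satisfies the homogeneous equations.

Let $J_{ij}=\sqrt{x_ix_j}\langle b_i,b_j\rangle$. This matrix has the same nonzero eigenvalues as $\Sigma(x)$, and $\|H\|_{\rm F}\le\sqrt{\bar r}$. Hence

$$\mathbb E\|b(h)\|^2=\operatorname{tr}\{(I-H)J\}\ge t-\sqrt{\bar r}\,\|\Sigma(x)\|_{\rm F}.$$

The matrix $J'_{ij}=\sqrt{x_ix_j}\langle b_i,b_j\rangle^2$ is positive semidefinite, and $\|b_j\|\le1$. Hence

$$\mathbb E\|\Sigma(h)\|_{\rm F}^2=\operatorname{tr}\{(I-H)J'\}\le\sum_jx_j\|b_j\|^4\le t.$$

Together with (12), these bounds give $\|\Sigma(x)\|_{\rm F}\ge t/(2\sqrt{\bar r})$.

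The operator $\Sigma(f)$ has trace $t$ and eigenvalues at most $1/(16\bar r)$. Thus $\Psi(x)\ge\Psi(f)\ge-t/(32\bar r)$. By (H1),

$$s^2\ge\|v(x)\|^2\ge\|b(x)\|^2=\Psi(x)+\tfrac12\|\Sigma(x)\|_{\rm F}^2\ge\frac{t(4t-1)}{32\bar r}\ge\frac1{64\bar r}.$$

In both cases, $1/s\le\max\{8,6\sqrt{17c_0}\}\sqrt{r+2}$. This completes the proof of Lemma 5. ∎

### B.6 Sharpness and hardness

Arrange $q=r+1$ arms in a cycle, with $\nu\ge2$ members in each. Each member may stay or move to the next arm. Index the moves by $(i,j)\in[q]\times[\nu]$, and call the moves out of arm $i$ *block* $i$. Take $\mathcal X=[0,1]^{q\nu}$ and $\widehat\Delta=0$. For $q=2$, this is exact-$k$ allocation with $m=2\nu$ and $k=\nu$.

The space $\ker A$ consists of the vectors whose $q$ block sums are equal. An exchange selects one move from each block. The all-ones vector is feasible, and every feasible $\lambda$ in (6) has total weight at most $\nu$. If each exchange has seminorm at most $\omega$, then

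$$C_{\rm pair}(\beta)\le\beta\nu\omega,\qquad C_{\rm rec}\ge\inf_\Pi\sum_{i,j}\|\Pi\mathbf e_{ij}\|. \tag{13}$$

We use (13) to bound from below any $\beta$ for which $C_{\rm rec}\le C_{\rm pair}(\beta)$.

**Euclidean seminorms.** Take $\nu=2$ and $\|x\|^2=\sum_i(x_{i1}-x_{i2})^2$, so that $\omega=\sqrt q$. Every $\Pi$ fixes $\mathbf e_{i1}-\mathbf e_{i2}$, which has seminorm $2$. Hence $\|\Pi\mathbf e_{i1}\|+\|\Pi\mathbf e_{i2}\|\ge2$, and $C_{\rm rec}\ge2q$. This forces $\beta\ge\sqrt{r+1}$.

For $q=2$, the example arises from an isotropic trial with treated features $(\pm1,0)$ and untreated features $(0,\pm1)$.

**Arbitrary seminorms.** Take $\|x\|=\max_i\sum_j|x_{ij}|$, so that $\omega=1$. Since $\Pi$ fixes differences within a block, $\Pi\mathbf e_{ij}=\mathbf e_{ij}-z_i$ for a vector $z_i$ that does not depend on $j$.

Let $t_i$ be the common block sum of $\Pi\mathbf e_{ij}$. Since $\Pi$ fixes every exchange, $\sum_it_i=1$. Block $i$ of $z_i$, denoted $\zeta$, has sum $1-t_i$. Using $\|\mathbf e_j-\zeta\|_1\ge1+\|\zeta\|_1-2|\zeta_j|$, we get

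$$\sum_j\|\Pi\mathbf e_{ij}\|\ge\nu+(\nu-2)\|\zeta\|_1\ge\nu+(\nu-2)(1-t_i).$$

Summing over $i$ gives $C_{\rm rec}\ge q\nu+(\nu-2)(q-1)$. Letting $\nu\to\infty$ forces $\beta\ge2q-1=2r+1$.

For exact-$k$ allocation, every seminorm on contrasts occurs in (1). Give all members the same features, and take $\mathcal U=\{0\}\times\{u:|d^\top u|\le\|d\|\text{ for all contrasts }d\}$.

**Euclidean sums.** Take $q=2$, with $m=2\nu$ a power of two. Let $\mathsf H$ be the $m\times m$ Sylvester–Hadamard matrix, and put $\|d\|=\|\mathsf H^\top d\|_1$ on contrasts. Distinct rows of $\mathsf H$ are at $\ell_1$ distance $m$, so $\omega=m$.

All but one column of $\mathsf H$ contain equally many entries $1$ and $-1$. Each such column contributes at least $m$ to $\sum_j\|\mathbf e_j-\pi\|$, whatever $\pi$ is. Thus $C_{\rm rec}\ge m(m-1)$, while $C_{\rm pair}(\beta)\le\beta m^2/2$. Letting $m\to\infty$ forces $\beta\ge2$.

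Up to scale, this seminorm is the box correction for trial residuals when $\Phi_B=\mathsf H$ and $\Phi$ stacks copies of the identity. The sampling term in (1) vanishes as the number of copies grows. This completes the proofs of Theorems 2 and 3. ∎

**Hardness of the exchange certificate.** Given a graph on $q$ vertices, let $\chi_i$ be row $i$ of its oriented vertex–edge incidence matrix. Take $\nu=2$ and $\|x\|=\|\sum_i(x_{i1}-x_{i2})\chi_i\|_2$. Exchanges correspond to sign vectors $\epsilon\in\{\pm1\}^q$, and the exchanges $\epsilon$ and $-\epsilon$ use disjoint moves. Hence

$$C_{\rm pair}(1)=2\max_\epsilon\Big\|\sum_i\epsilon_i\chi_i\Big\|_2=4\sqrt{\operatorname{maxcut}},$$

where $\operatorname{maxcut}$ is the size of a maximum cut of the graph. Computing (6) is therefore NP-hard when $r$ is part of the input. ∎
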